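\documentclass[a4paper,aps,onecolumn,pre,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\fp}{f.p.}
\allowdisplaybreaks

\begin{document}
\title{Exact average cost of the random matching problem with Gumbel costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute, for every even $N$, the average cost of the minimum perfect matching of the complete graph on $N$ vertices when the costs are logarithms of independent exponential variables. This Gumbel law arises by rescaling a Weibull law as it approaches a $\delta$-function. We find the exact distribution of Edmonds' blossoms and show that their generating function obeys an integrable equation. The average cost is a rational combination of Euler's constant and of the numbers $v_d/\sqrt d$, $d=3,5,\dots,N-1$, where $v_d$ is the volume of the ideal regular simplex of $d$-dimensional hyperbolic space. We also write it as a one-dimensional integral, which gives the finite size corrections to all orders. They include a constant $\pi^2/16$ and a nonzero term in $N^{-1/2}$. The derivation is rigorous and does not use replicas.
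\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A \textit{perfect matching} of a graph is a set of edges that covers each vertex exactly once. Given a real cost $w_e$ for each edge, the \textit{matching problem} asks for the perfect matching of least total cost. On a bipartite graph, where it is called the \textit{assignment problem}, optimality can be certified by one dual variable per vertex. On a general graph one also needs dual variables for a nested family of odd sets of vertices, the \textit{blossoms} of Edmonds \cite{Edmonds}.

In the random version of these problems the costs are independent, with a density that behaves as $w^r$ near the origin. M\'ezard and Parisi \cite{MP85} obtained the asymptotic average cost by the replica method, and proofs were given by Aldous \cite{Aldous} and W\"astlund \cite{W08,W12}. The assignment problem with exponential costs is also solvable at finite size. On the complete bipartite graph $\mathcal K_{N,N}$ its average cost is $\sum_{k\le N}k^{-2}$, as conjectured by Parisi \cite{Parisi} and proved in Refs.~\cite{LW,NPS}. A recursion for the whole distribution \cite{W26} and, for uniform costs, a central limit theorem \cite{Mordant} have been found recently.

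Less is known about the \textit{random matching problem} on the complete graph $\mathcal K_N$, with $N$ even. Exact formulas exist for its fractional relaxation with loops, which has no blossoms \cite{W10,LMPS}. For the problem itself, the replica method gives the correction of relative order $N^{-1}$ as a series over odd cycles \cite{MP87,PR02}. Lucibello, Parisi and Sicuro \cite{LPS} argued heuristically, and checked numerically, that an anomalous correction of relative order $N^{-3/2}$ comes next. We know of no continuous law for which the average cost has been computed for all $N$.

Caracciolo, D'Achille, Malatesta and Sicuro \cite{CDMS} studied how the finite size corrections of the assignment problem depend on $r$, and examined the limit $r\to\infty$, in which the law tends to a $\delta$-function. There the kernel of the saddle point equation becomes the product $\e^{x}\e^{t}$ (see also Refs.~\cite{HBM,PR01}). They found that the coefficients of the corrections become elementary, and that the limit need not commute with $N\to\infty$. This suggests taking $r\to\infty$ \textit{first}. Does the factorization of the kernel make the problem solvable at every finite $N$, even in the presence of blossoms? We show that it does.

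To take the limit we use the Weibull law
\begin{equation}
\rho^{\rm W}_r(w)\coloneqq(r+1)\,w^r\e^{-w^{r+1}},\qquad w>0.
\end{equation}
It is exponential for $r=0$, it belongs to the class of Ref.~\cite{CDMS} for integer $r\geq0$, and it tends to $\delta(w-1)$. It is the law of $X^{1/(r+1)}$, with $X$ exponential of mean one. Since $\ln X\le (X^s-1)/s\le X-1$ for $0<s\le1$, dominated convergence shows that the average optimal cost on $\mathcal K_N$ is
\begin{equation}
\frac N2+\frac{\overline{E_N}}{r+1}+o\left(\frac1r\right),\qquad r\to\infty\text{ at fixed }N.
\end{equation}
Here the bar denotes the average, and $E_N$ is the optimal cost for independent \textit{Gumbel costs} $w_e=\ln X_e$, that is,
\begin{equation}\label{law}
\Pr(w_e>t)=\exp(-\e^t),\qquad t\in\mathbb R .
\end{equation}
All our results concern the law \eqref{law}.

Our first result is that, for every even $N\ge2$,
\begin{equation}\label{main1}
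\overline{E_N}=-\frac{\gamma N}{2}+\sum_{d=3,5,\dots,N-1}a_{N,d}\,\frac{v_d}{\sqrt d}.
\end{equation}
Here $\gamma$ is Euler's constant, $v_d$ is the volume of the ideal regular simplex in $d$-dimensional hyperbolic space of curvature $-1$, and the $a_{N,d}$ are rational numbers given by an explicit recursion. For example,
\begin{equation}\label{examples}
\overline{E_4}=-2\gamma-\frac83\frac{v_3}{\sqrt3},\qquad
\overline{E_6}=-3\gamma-\frac{152}{15}\frac{v_3}{\sqrt3}+\frac{2176}{25}\frac{v_5}{\sqrt5}.
\end{equation}

The second result makes the dependence on $N$ explicit. For $0<\lambda<1$ define, with the principal branch of the power,
\begin{align}
\Phi(p)&\coloneqq\int_0^p\e^{t^2/2}\dd t-ic,\qquad c\coloneqq\sqrt{\pi/2},\\
\kappa(\lambda)&\coloneqq\frac1\pi\int_0^\infty\left[\cos\frac{\pi\lambda}2\left(\int_x^\infty\e^{-t^2/2}\dd t\right)^{\lambda}-\im\left(\Phi(x)^\lambda\right)\right]\dd x.\label{kappa}
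\end{align}
Then, for every even $N\geq2$,
\begin{equation}\label{main2}
\overline{E_N}=-\frac{\gamma N}2+\sqrt{2\pi}\int_0^1\left[\frac{1-(1-2\lambda)^N}{4\lambda(1-\lambda)}-\frac N2\right]\kappa(\lambda)\kappa(1-\lambda)\,\dd\lambda .
\end{equation}

The third result is the asymptotic expansion, valid to all orders for large even $N$,
\begin{subequations}\label{main3}
\begin{equation}\label{expansion}
\overline{E_N}\sim\frac N2\left(1-2\gamma-\ln N\right)+\frac{\pi^2}{16}-\frac{\chi}{\sqrt N}-\frac5{24N}
+\sum_{k\ge1}\left[\frac{Q_k(\ln N)}{N^{k+1/2}}+\frac{c_k}{N^{k+1}}\right],
\end{equation}
where the $c_k$ are constants, $Q_k$ is a polynomial of degree at most $k$, and
\begin{equation}\label{chi}
\chi\coloneqq\frac14\int_0^\infty\left(\frac{\e^{x^2}}{|\Phi(x)|^2}-x^2+2\right)\dd x>0 .
\end{equation}
\end{subequations}
Per vertex, the term in $\chi$ has the anomalous exponent $3/2$ proposed in Ref.~\cite{LPS} for uniform costs.

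Some ingredients of the proof are known. Conditioning a random linear program on its optimal basis is the method of Dyer, Frieze and McDiarmid \cite{DFM}, and dual variables are used for the assignment problem in Ref.~\cite{Mordant}. The canonical dual solution on a graph of odd order, and its reconstruction from the optimal costs with one vertex removed, come from the algorithmic literature \cite{CGS}. The expression of a hyperbolic volume as a Gaussian integral over a cone is classical; see Refs.~\cite{Milnor,KS} for regular simplices.

In Section~\ref{sec:law} we find the law of the blossoms and derive two equations for generating functions. In Section~\ref{sec:cost} we solve them and prove Eqs.~\eqref{main1} and \eqref{main2}. Section~\ref{sec:fsc} contains the proof of Eqs.~\eqref{main3}, Section~\ref{sec:num} some numerical values, and Section~\ref{sec:conc} our conclusions. The analytic estimates are in the appendices.

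\section{The law of the blossoms}\label{sec:law}

\subsection{Dual variables on a graph of odd order}

We set one vertex of $\mathcal K_N$ aside and work on the set $V$ of the other $n=N-1\ge3$ vertices. A \textit{blossom tree} $\cT$ is a family of subsets of $V$, any two nested or disjoint, which contains $V$ and all singletons. Its members that are not singletons are the blossoms. We require each blossom $B$ to have an odd number $k_B\ge3$ of children (maximal members strictly inside $B$), and write $C\prec B$ if $C$ is a child of $B$. All members of $\cT$ then have odd size.

A \textit{certificate} consists of a blossom tree, of real numbers $\xi_C$ for $C\in\cT\setminus\{V\}$, and of a set $Z_B$ of $k_B$ edges for each blossom $B$. The edges of $Z_B$ must form a cycle through the children of $B$ when these are contracted. We require $\xi_C\ge0$ if $C$ is a blossom, and
\begin{equation}\label{feasible}
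w_{ij}\ge t_{ij}\coloneqq\sum_{C:\,|C\cap\{i,j\}|=1}\xi_C\quad\text{for all }i\neq j,\qquad\text{with equality on }\bigcup_BZ_B .
\end{equation}

Put $\Xi\coloneqq\sum_C\xi_C$ and $u_i\coloneqq\sum_{C\ni i}\xi_C$. The optimal cost on $V\setminus\{i\}$ is
\begin{equation}\label{Ei}
E^{(i)}=\Xi-u_i .
\end{equation}
Indeed, a perfect matching of $V\setminus\{i\}$ has at least one edge leaving each $C\not\ni i$, exactly one if $C$ is a singleton, and none leaving $\{i\}$. By Eq.~\eqref{feasible} it costs at least $\Xi-u_i$. Equality is reached by taking alternate edges of $Z_V$, missing the child that contains $i$, and repeating the construction inside each child.

\textit{A certificate always exists.} We use Edmonds' algorithm for the minimum perfect matching, in the form given in Ref.~\cite[Sec.~5.3]{CCPS}. It maintains a nested family of odd sets, with cycles and dual variables satisfying the conditions above. In the graph where the maximal sets are contracted, it also maintains an alternating tree with one more even node than odd nodes. It terminates either with a perfect matching, or with a tree such that every edge leaving an even node ends at an odd node. As $n$ is odd, the second case occurs. The contracted graph is complete, so there is one even node, hence no odd node, hence no other node. Thus $V$ itself has become a blossom.

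\textit{The certificate is almost surely unique.} Fix $\cT$ and the cycles. The linear map from $\xi$ to the values $t_e$, $e\in\bigcup_BZ_B$, is block triangular. Its diagonal blocks are incidence matrices of odd cycles, each with determinant $\pm2$. So $\xi$ is an invertible linear function of the costs on the cycles. It follows that, almost surely, no certificate has $\xi_B=0$ or has an equality in Eq.~\eqref{feasible} outside its cycles. Now let $B$ be the smallest blossom containing $i$ and $j$. By Eq.~\eqref{Ei},
\begin{equation}\label{theta}
w_{ij}+E^{(i)}+E^{(j)}\ge\theta_B\coloneqq2\Xi-2\sum_{C:\,B\subseteq C\neq V}\xi_C ,
\end{equation}
with equality on $Z_B$, and $\theta_B$ is strictly increasing under inclusion. Consider the graph of the pairs for which the left-hand side is at most $\theta$. Its nontrivial components are the maximal blossoms with $\theta_B\le\theta$. The costs therefore determine $\cT$ and all the $\theta_B$. These give the $\xi_B$ and $\Xi=\theta_V/2$. Equation~\eqref{Ei} then gives the variables of the singletons, and the equalities in Eq.~\eqref{feasible} give the cycles.

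\subsection{Generating functions}

By Eq.~\eqref{law} and the determinant just computed, the law of the certificate is
\begin{equation}
\prod_{i<j}\exp\left(-\e^{t_{ij}}\right)\prod_B\Big(2\prod_{e\in Z_B}\e^{t_e}\Big)\prod_{C\neq V}\dd\xi_C ,
\end{equation}
restricted to $\xi_B>0$. Define $A_{\{i\}}\coloneqq\e^{\xi_{\{i\}}}$ and $S_{\{i\}}\coloneqq0$ for singletons, and
\begin{equation}
S_B\coloneqq\sum_{C\prec B}A_C,\qquad A_B\coloneqq\e^{\xi_B}S_B\quad(B\neq V)
\end{equation}
for blossoms. The factorization of the kernel enters here: for two children $C,C'$ of the same blossom,
\[
\sum_{i\in C,\,j\in C'}\e^{t_{ij}}=A_CA_{C'}.
\]
We sum over the $(k_B-1)!/2$ cyclic arrangements of the children and over the edges that realize them. The change from $\xi_C$ to $\ln A_C$ is triangular with unit diagonal. The law of $\cT$ and of the $A_C$ is therefore
\begin{equation}\label{treelaw}
\prod_B(k_B-1)!\,\e^{-S_B^2/2}\prod_{C\ne V}A_C\,\e^{A_C^2/2}\,\mathbf 1(A_C>S_C)\,\dd A_C .
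\end{equation}

Write $S_n\coloneqq S_V=\sum_i\e^{u_i}$ and $L_n\coloneqq\Xi-\ln S_n$, with $S_1=L_1=0$. By Eqs.~\eqref{Ei} and \eqref{theta}, $|\Xi|$ and $|\ln S_n|$ are at most a constant, depending on $n$, times $1+\max_e|w_e|$. They are thus integrable. We now put back the vertex that was set aside, with edge costs $\ln X_i$. Then $E_N=\Xi+\ln\min_i(X_i\e^{-u_i})$, and given the other costs the minimum is exponential of rate $S_n$. Hence
\begin{equation}\label{EL}
\overline{E_N}=\overline{L_n}-\gamma ,
\end{equation}
which also holds for $N=2$.

For $A>0$ we introduce
\begin{equation}\label{gf}
\phi(A)\coloneqq\e^{A^2/2}\sum_{n\text{ odd}}\frac{z^n}{n!}\Pr(S_n\le A),\qquad
\psi(A)\coloneqq\e^{A^2/2}\sum_{n\text{ odd}}\frac{z^n}{n!}\,\overline{(L_n+\ln A)\mathbf 1(S_n\le A)} .
\end{equation}
Throughout the paper series in $z$ are formal, $F_n$ is the coefficient of $z^n/n!$ in $F$, and estimates are meant coefficient by coefficient.

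We decompose Eq.~\eqref{treelaw} at the root. The factors internal to a child $C$ form the law of the certificate on $C$. If $L_C$ is the corresponding value of $L$, then $L_n+\ln S_n=\sum_{C\prec V}(L_C+\ln A_C)$. The sum over the partitions of $V$ into $k$ children brings a factor $1/k!$ in the exponential generating function. Differentiating Eq.~\eqref{gf}, we obtain
\begin{subequations}\label{volterra}
\begin{align}
\phi'&=\sum_{k\text{ odd}}\frac1k(A\phi)^{*k},\\
\psi'&=\frac\phi A+\sum_{k\text{ odd}}(A\phi)^{*(k-1)}*(A\psi).
\end{align}
\end{subequations}
Here $*$ is convolution on $(0,\infty)$, and the terms with $k=1$ come from the factor $\e^{A^2/2}$. In particular $S_n$ has a locally bounded density for $n\ge3$, so that
\begin{equation}\label{initial}
\phi(A)=z+o(1),\qquad\psi(A)=z\ln A+o(1),\qquad A\to0 .
\end{equation}
At each order in $z$, Eqs.~\eqref{volterra} read $f'=Af+g$ with $g$ already known. Together with Eq.~\eqref{initial} they determine $\phi$ and $\psi$. Finally, since $\ln A\,\Pr(S_n>A)\to0$,
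\begin{equation}\label{extract}
\overline{L_n}=\lim_{A\to\infty}\left[\e^{-A^2/2}\psi_n(A)-\ln A\right].
\end{equation}

\section{The average optimal cost}\label{sec:cost}

The functions $\phi$ and $\psi$ grow too fast to have Laplace transforms, so we work with an inverse transform. Let $\HH$ be the closed upper half-plane. We call $F$ \textit{admissible up to $b$} if it is holomorphic and polynomially bounded on $\HH$, and $\im F(x)=O(\e^{-Ax})$ as $x\to+\infty$ for every $A<b$. We call it \textit{decaying} if also $F=O(|p|^{-a})$ on $\HH$ for some $a>0$. Put
\begin{equation}
\varrho_F(x)\coloneqq-\frac{\im F(x)}\pi,\qquad F^\vee(A)\coloneqq\int_{-\infty}^{+\infty}\e^{Ax}\varrho_F(x)\,\dd x,\qquad0<A<b .
\end{equation}
Real constants have zero transform, and
\begin{equation}\label{rules}
(pF)^\vee=(F^\vee)',\qquad(F')^\vee=-AF^\vee,\qquad(FG)^\vee=F^\vee*G^\vee .
\end{equation}
The second rule holds if $F'$ is admissible too. The third holds for decaying $F$ and $G$, and is proved in Appendix~\ref{app:D}. If $F=O(|p|^{-2})$, then $F^\vee(0^+)=0$ by Cauchy's theorem. We also need the following Abelian rule, obtained by integrating by parts. If $f$ is exponentially small at $-\infty$, then, as $T\to\infty$ and $\epsilon\to0^+$,
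\begin{equation}\label{abel}
\int_{-\infty}^Tf\,\dd t=a\ln T+b+o(1)\quad\Longrightarrow\quad\int_{-\infty}^{+\infty}\e^{-\epsilon t}f\,\dd t=b-a(\ln\epsilon+\gamma)+o(1).
\end{equation}

The basic function is $D(p)\coloneqq\e^{-p^2/2}\Phi(p)$, a rescaled complex error function \cite[Ch.~7]{DLMF}. It satisfies
\begin{equation}\label{D}
D'=1-pD,\qquad D(p)=\frac1{\sqrt{2\pi}}\int_{-\infty}^{+\infty}\frac{\e^{-x^2/2}}{p-x}\dd x\quad(\im p>0),\qquad D\sim\sum_{k\ge0}\frac{(2k-1)!!}{p^{2k+1}} .
\end{equation}
The expansion is uniform on $\HH$ and can be differentiated. On the real axis $\im D=-c\,\e^{-x^2/2}$. Thus $\im D<0$ on $\HH$ and $D^\vee=\e^{A^2/2}$. All elements of the ring $\cR\coloneqq\mathbb Q[p,D]$ are admissible up to $\infty$.

For real $x$ we write
\begin{equation}
\sigma F(x)\coloneqq-\frac1c\,\e^{x^2/2}\im F(x),\qquad
\langle F\rangle_x\coloneqq-\frac1c\im\int_{i\infty}^x\e^{p^2/2}F(p)\,\dd p .
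\end{equation}
Then $\sigma p=0$, $\sigma D=1$, and
\begin{subequations}
\begin{gather}
\sigma(FG)=\re F\,\sigma G+\re G\,\sigma F,\qquad\sigma(F')=(\sigma F)'-x\,\sigma F,\label{sigmarules}\\
\frac{\dd}{\dd x}\langle F\rangle_x=\sigma F(x),\qquad\langle F'+pF\rangle_x=\sigma F(x).\label{exact}
\end{gather}
\end{subequations}

\subsection{Solution of the equations}

By Eq.~\eqref{rules}, Eqs.~\eqref{volterra} are the transforms of
\begin{subequations}
\begin{gather}
y'=-\tanh(py-z),\label{ode1}\\
\frac{\Psi'}{1-y'^2}+p\Psi=Y,\qquad Y'=-y.\label{ode2}
\end{gather}
\end{subequations}
The nonlinear equation \eqref{ode1} can be solved in parametric form. Let
\begin{equation}
\delta\coloneqq D\frac{\dd}{\dd p},\qquad\alpha\coloneqq\e^{z\delta}p,\qquad\beta\coloneqq\e^{-z\delta}p,\qquad P\coloneqq\frac{\alpha+\beta}2=p+O(z^2),
\end{equation}
and define $y$ by
\begin{equation}\label{ydef}
y(P)=\frac{\alpha-\beta}2 ,
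\end{equation}
where $y(P)$ stands for the Taylor expansion around $p$. Since $\delta^np\in\cR$ is $O(p^{1-2n})$, Eq.~\eqref{ydef} determines recursively a series odd in $z$, with $y_1=D$, $y_n\in\cR$ and $y_n=O(p^{1-2n})$.

The operator $\e^{z\delta}$ respects products and composition with analytic functions. The function
\begin{equation}\label{tau}
\tau(p)\coloneqq\frac{p^2}2+\ln D(p)
\end{equation}
satisfies $\delta\tau=1$. Therefore $\alpha^2/2+\ln\delta\alpha=\tau+z$ and $\beta^2/2+\ln\delta\beta=\tau-z$. It follows that
\begin{equation}
Py(P)-z=\frac12\ln\frac{\delta\beta}{\delta\alpha},\qquad y'(P)=\frac{\delta\alpha-\delta\beta}{\delta\alpha+\delta\beta},
\end{equation}
which proves Eq.~\eqref{ode1}. As $y^\vee(0^+)=z$, we conclude that $y^\vee=\phi$.

We choose the primitive $Y$ so that $Y=-z(\ln p+\gamma)+O(p^{-2})$. In Appendix~\ref{app:Psi} we show that Eq.~\eqref{ode2} has an admissible solution $\Psi$, and that $\Psi^\vee=\psi$. To integrate this equation, put
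\begin{equation}
G\coloneqq\cosh(z\delta)\frac1D=\frac{\delta P}{\delta\alpha\,\delta\beta}.
\end{equation}
From $(\delta+1)(1/D)=p$ we get $(\delta+1)G=P$. Moreover $1-y'(P)^2=\delta\alpha\,\delta\beta/(\delta P)^2$. Hence Eq.~\eqref{ode2}, evaluated at $P$, reads $(\delta+1)[G\Psi(P)]=Y(P)$. Equivalently,
\begin{equation}
(\delta+1)\left[G\Psi(P)-Y(P)\right]=J\coloneqq y(P)\,\delta P .
\end{equation}
For $n=N-1$, Pascal's rule gives the coefficients of $J$ in the symmetric form
\begin{equation}\label{J}
J_n=\frac12\sum_{j\text{ odd}}\binom Nj(\delta^jp)(\delta^{N-j}p).
\end{equation}
Since $(\delta+1)F=(DF)'+pDF$, Eq.~\eqref{exact} yields
\begin{equation}\label{first}
\sigma\left[DG\,\Psi(P)-D\,Y(P)\right](x)=\langle J\rangle_x .
\end{equation}
In Appendix~\ref{app:Psi} we evaluate the left-hand side for $x\to+\infty$, with the result
\begin{equation}\label{sigmaPsi}
\sigma\Psi_n(x)=\langle J_n\rangle_x-n(\ln x+\gamma)+o(1),\qquad\sigma J_n(x)=\frac Nx+O(x^{-3}).
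\end{equation}
In particular $\sigma\Psi_n(x)-\ln x$ has a limit. The identity $\psi=\Psi^\vee$ can be written
\begin{equation}
\e^{-A^2/2}\psi_n(A)=\frac1{\sqrt{2\pi}}\int_{-\infty}^{+\infty}\e^{-(x-A)^2/2}\,\sigma\Psi_n(x)\,\dd x ,
\end{equation}
and the region $x<0$ contributes $O(\e^{-A^2/2})$. By Eq.~\eqref{extract}, that limit is $\overline{L_n}$. With Eq.~\eqref{EL} we arrive at
\begin{equation}\label{master}
\overline{E_N}=\lim_{x\to\infty}\left[\langle J_{N-1}\rangle_x-N\ln x\right]-N\gamma .
\end{equation}
For $N=2$ we have $J_1=D^2$ and $\overline{E_2}=-\gamma$, so that $\langle D^2\rangle_x=2\ln x+\gamma+o(1)$.

\subsection{Reduction to hyperbolic volumes}

We have $\delta p=D$ and
\begin{equation}\label{deltamono}
\delta(p^jD^k)=jp^{j-1}D^{k+1}+kp^jD^k-kp^{j+1}D^{k+1}.
\end{equation}
So $J_{N-1}$ is a rational combination of monomials $p^jD^k$ with $k\le N$ and with $k-j$ even and at least $2$. Write $F\equiv F_*$ if $\langle F-F_*\rangle_x\to0$. For such a monomial with $j\ge1$ we have $\sigma(p^{j-1}D^k)\to0$, and Eq.~\eqref{exact} gives
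\begin{equation}\label{reduce}
p^jD^k\equiv\frac{j-1}{k-1}\,p^{j-2}D^k+\frac k{k-1}\,p^{j-1}D^{k-1}.
\end{equation}
Repeating this step we find rational numbers $b_{N,k}$ such that
\begin{equation}\label{Jred}
J_{N-1}\equiv\sum_{k=2,4,\dots,N}b_{N,k}D^k .
\end{equation}
For $k\ge4$ the limit $\langle D^k\rangle_\infty$ exists, because $\sigma(D^k)=O(x^{1-k})$. Equation~\eqref{master} then forces $b_{N,2}=N/2$.

To identify $\langle D^k\rangle_\infty$, let $m(x)\coloneqq\int_0^\infty\e^{-Ax-A^2/2}\dd A=iD(ix)$. It satisfies $m(x)+m(-x)=\sqrt{2\pi}\,\e^{x^2/2}$ and, by Eq.~\eqref{D},
\[
m(x)=\frac1c\int_0^\infty\frac{x\,\e^{-s^2/2}}{x^2+s^2}\,\dd s,\qquad x>0 .
\]
We integrate from $i\infty$ to $0$ and then along the real axis. On the imaginary axis we use the Cauchy representation \eqref{cauchy} of $D^k$. With $\varrho=\varrho_{D^k}$, this gives
\begin{equation}
\langle D^k\rangle_\infty=\int_{-\infty}^{+\infty}\varrho(x)\left[\sqrt{2\pi}\,\e^{x^2/2}\mathbf 1(x>0)-\operatorname{sgn}(x)\,m(|x|)\right]\dd x=\int_{-\infty}^{+\infty}\varrho(x)\,m(-x)\,\dd x .
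\end{equation}
The integrals converge absolutely. By Fubini's theorem and Eq.~\eqref{rules},
\begin{equation}
\langle D^k\rangle_\infty=\int_0^\infty\e^{-A^2/2}\big(\e^{A^2/2}\big)^{*k}\dd A=\int_{\mathbb R_+^k}\exp\Big(-\sum_{i<j}s_is_j\Big)\dd^ks .
\end{equation}
The quadratic form $2\sum_{i<j}s_is_j$ has signature $(1,k-1)$ and determinant $\pm(k-1)$. The coordinate vectors are null and have equal mutual products. Hence $\mathbb R_+^k$ is the cone over an ideal regular simplex in the hyperboloid model. In polar coordinates, for even $k$,
\begin{equation}
\langle D^k\rangle_\infty=\frac{v_{k-1}}{\sqrt{k-1}}\int_0^\infty R^{k-1}\e^{-R^2/2}\dd R=(k-2)!!\,\frac{v_{k-1}}{\sqrt{k-1}} .
\end{equation}
Together with Eqs.~\eqref{master} and \eqref{Jred}, this proves Eq.~\eqref{main1}, with $a_{N,d}=(d-1)!!\,b_{N,d+1}$.

\subsection{Integral representation}

We now use the same transform in the variable $\tau$ of Eq.~\eqref{tau}, in which $\delta$ is the ordinary derivative. In Appendix~\ref{app:D} we show that $\tau(p)$ has an inverse $q(\tau)$, holomorphic on $\HH$, with $q^2\sim2\tau$. We also show that for $F\in\cR$ the function $F\circ q$ is admissible up to $1$, with
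\begin{equation}\label{tilde}
\widetilde F(\lambda)\coloneqq(F\circ q)^\vee(\lambda)=-\frac1\pi\lim_{x\to\infty}\im\int_{i\infty}^x\Phi^\lambda\,\frac FD\,\dd p,\qquad\Phi^\lambda\coloneqq\e^{\lambda\tau(p)} .
\end{equation}
If moreover $F$ vanishes at infinity, then
\begin{equation}\label{cutoff}
\sqrt{2\pi}\int_{-\infty}^T\e^t\varrho_{F\circ q}(t)\,\dd t=\langle F\rangle_{\re q(T)}+o(1),\qquad T\to\infty.
\end{equation}

Integrating along the two axes in Eq.~\eqref{tilde}, we see that $\widetilde D$ is the function $\kappa$ of Eq.~\eqref{kappa}. By Eq.~\eqref{rules}, the transform of $\delta^jp$ is $(-\lambda)^{j-1}\kappa$ for $j\geq 1$, and
\begin{equation}\label{Jtilde}
\widetilde{J}_{N-1}(\mu)=\frac12\sum_{j\text{ odd}}\binom Nj\int_0^\mu\lambda^{j-1}(\mu-\lambda)^{N-j-1}\kappa(\lambda)\kappa(\mu-\lambda)\,\dd\lambda,\qquad0<\mu<1 .
\end{equation}
On the other hand, Eqs.~\eqref{master}, \eqref{cutoff} and \eqref{abel} give
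\begin{equation}\label{Jabel}
\sqrt{2\pi}\,\widetilde J_{N-1}(1-\epsilon)=\overline{E_N}+\frac{\gamma N}2+\frac N2\ln\frac2\epsilon+o(1).
\end{equation}
Thus $\overline{E_N}+\gamma N/2$ is the limit of $\sqrt{2\pi}\,[\widetilde J_{N-1}(\mu)-\frac N2\mu^{N-2}\widetilde J_1(\mu)]$ as $\mu\to1$. In this difference, the polynomial that multiplies $\kappa(\lambda)\kappa(\mu-\lambda)$ is divisible by $\lambda(\mu-\lambda)$. By Appendix~\ref{app:kappa}, $\kappa(\lambda)=O([\lambda(1-\lambda)]^{-1/2})$, so the integrand is uniformly bounded. We can set $\mu=1$ under the integral, and we obtain Eq.~\eqref{main2}.

\subsection{Application: the cases $N=4$ and $N=6$}

From Eq.~\eqref{deltamono},
\begin{align*}
\delta^3p&=D-3pD^2+(2p^2-1)D^3,\\
\delta^5p&=D-15pD^2+(50p^2-25)D^3+(70p-60p^3)D^4+(24p^4-46p^2+7)D^5 .
\end{align*}
The reduction \eqref{reduce} gives
\begin{equation}
J_3=4D\,\delta^3p\equiv2D^2-\frac43D^4,\qquad J_5=6D\,\delta^5p+10(\delta^3p)^2\equiv3D^2-\frac{76}{15}D^4+\frac{272}{25}D^6,
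\end{equation}
and Eq.~\eqref{examples} follows.

The case $N=4$ can be checked independently. The three perfect matchings of $\mathcal K_4$ are disjoint, and a product of two exponential variables exceeds $t^2/4$ with probability $tK_1(t)$, where $K_\nu$ is the modified Bessel function. Two integrations by parts give
\begin{equation}
\overline{E_4}+2\gamma=2\int_0^\infty\left[(tK_1)^3-tK_1\right]\frac{\dd t}t=-\frac83\int_0^\infty tK_0^3\,\dd t .
\end{equation}
The last integral equals $\frac34L_{-3}(2)$ \cite{BBBG}, where $L_{-3}$ is the Dirichlet series of the nontrivial character modulo $3$. This number is $v_3/\sqrt3$, in agreement with Eq.~\eqref{examples}.

\section{Finite size corrections}\label{sec:fsc}

For large $N$ the integral in Eq.~\eqref{main2} is governed by its endpoints. Define polynomials $d_k$ by $(pD)^\lambda\sim\sum_kd_k(\lambda)p^{-2k}$, so that $d_0=1$, $d_1=\lambda$, and $d_k(0)=0$ for $k\geq1$. Put
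\begin{equation}
\Lambda(\lambda)\coloneqq\frac{\sqrt\pi\,(\lambda/2)^{\lambda/2}}{\Gamma\left(\frac{1+\lambda}2\right)},\qquad
U(\lambda)\coloneqq\sum_{k\ge0}\frac{d_k(\lambda)\,\lambda^k}{(1+\lambda)(3+\lambda)\cdots(2k-1+\lambda)}=1+\lambda^2+\cdots,
\end{equation}
the second as a formal power series. In Appendix~\ref{app:kappa} we prove that, to all orders as $\lambda\to0^+$,
\begin{equation}\label{ends}
\kappa(\lambda)\sim\frac{\Lambda(\lambda)U(\lambda)}{\sqrt{2\pi\lambda}},\qquad
\kappa(1-\lambda)\sim\frac{(1-\lambda)U(-\lambda)}{2\sqrt\lambda\,\Lambda(\lambda)}+\sum_{j\ge1}h_j\lambda^j,\qquad h_1=\frac{4\chi}{\sqrt{2\pi}} .
\end{equation}
We introduce
\begin{equation}
W(\lambda)\coloneqq\sqrt{2\pi}\,\kappa(\lambda)\kappa(1-\lambda),\qquad\omega(\lambda)\coloneqq\frac{W(\lambda)}{2\lambda(1-\lambda)}-\frac1{4\lambda^2}.
\end{equation}
The factor $\Lambda$ cancels in the leading part of $W$, and we are left with
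\begin{equation}\label{omega}
\omega(\lambda)\sim\frac{U(\lambda)U(-\lambda)-1}{4\lambda^2}+\frac{\Lambda(\lambda)U(\lambda)}{2(1-\lambda)}\sum_{j\ge1}h_j\lambda^{j-3/2}
=\frac{h_1}{2\sqrt\lambda}+\frac12+O\big(\sqrt\lambda\ln\lambda\big).
\end{equation}
The first part contains integer powers of $\lambda$ only. The second contains terms $\lambda^{k-1/2}\ln^l\lambda$ with $l\le k$.

In Appendix~\ref{app:sum} we evaluate two integrals:
\begin{equation}\label{sumrules}
\int_0^{1/2}\left(W(\lambda)-\frac1{2\lambda}\right)\dd\lambda=0,\qquad\int_0^{1/2}\omega(\lambda)\,\dd\lambda=\frac14+\frac{\pi^2}{16}.
\end{equation}
We fold Eq.~\eqref{main2} onto $(0,1/2)$ and use
\[
\int_0^1\frac{1-(1-t)^N-Nt}{t^2}\,\dd t=N(1-H_N),\qquad H_N\coloneqq\sum_{k=1}^N\frac1k .
\]
The result is another exact formula,
\begin{equation}\label{main4}
\overline{E_N}=\frac N2(1-\gamma-H_N)+\frac14+\frac{\pi^2}{16}-\int_0^{1/2}(1-2\lambda)^N\omega(\lambda)\,\dd\lambda .
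\end{equation}
By Watson's lemma we can insert Eq.~\eqref{omega} term by term, using
\[
\int_0^{1/2}(1-2\lambda)^N\lambda^{s-1}\dd\lambda=\frac{\Gamma(s)\,N!}{2^s\,\Gamma(N+1+s)}
\]
and its derivatives in $s$. The integral in Eq.~\eqref{main4} starts with $\chi/\sqrt N+1/(4N)$. Since $H_N\sim\ln N+\gamma+\frac1{2N}-\frac1{12N^2}+\cdots$, this proves Eq.~\eqref{expansion}. The inequality $\chi>0$ is proved in Appendix~\ref{app:chi}.

The constant term can be written as $\pi^2/16=\frac12\sum_{l\text{ odd}}l^{-2}$. This is the form one expects from the replica series over odd cycles \cite{PR02,LPS}. For a factorized kernel the operator in that series has rank one, and a cycle of length $l$ contributes in proportion to $l^{-2}$.

\section{Numerical results}\label{sec:num}

A numerical quadrature of Eq.~\eqref{chi} gives $\chi\approx0.475$. In Table~\ref{tab} we compare the exact averages with two truncations of Eq.~\eqref{expansion}, using $v_3\approx1.01494$ and $v_5\approx0.057565$. These values play no role in the proofs. The error of the second truncation, multiplied by $N^{3/2}$, is about $0.27$, $0.30$ and $0.32$. Its slow growth is consistent with the logarithm in the next term.

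\begin{table}[h]
\begin{ruledtabular}
\begin{tabular}{cccc}
$N$&$\overline{E_N}$&up to $N^{-1/2}$&up to $N^{-1}$\\
\hline
2&$-0.577$&$-0.567$&$-0.671$\\
4&$-2.717$&$-2.702$&$-2.754$\\
6&$-5.429$&$-5.416$&$-5.451$
\end{tabular}
\end{ruledtabular}
\caption{Exact average optimal cost for Gumbel costs, and truncations of its asymptotic expansion.}\label{tab}
\end{table}

\section{Conclusions}\label{sec:conc}

We have computed the average cost of the random matching problem with Gumbel costs at every even $N$. Two facts make this possible. A contracted blossom interacts with the rest of the graph through a single number, which gives the product law \eqref{treelaw}. The resulting equation $y'=-\tanh(py-z)$ is then integrable in terms of the error function. The answer can be read as a finite sum of hyperbolic volumes, or as a single integral from which all the finite size corrections follow.

We have proved nothing about finite $r$, or about the $r\to\infty$ limit of laws other than $\rho_r^{\rm W}$. The fluctuations also remain to be studied. Equation~\eqref{treelaw} determines the whole distribution of $E_N$, and it would be interesting to know whether the higher cumulants have a geometric meaning as well.

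\appendix

\section{Some properties of the transform and of the function $q$}\label{app:D}

If $F$ is decaying, Cauchy's formula and its complex conjugate give
\begin{equation}\label{cauchy}
F(p)=\int_{-\infty}^{+\infty}\frac{\varrho_F(x)}{p-x}\,\dd x,\qquad\im p>0 .
\end{equation}
Let $F$ and $G$ be decaying. The transforms of $|\varrho_F|$ and $|\varrho_G|$ are integrable near $A=0$, so by Fubini's theorem
\[
(F^\vee*G^\vee)(A)=\iint\varrho_F(s)\varrho_G(t)\,\frac{\e^{As}-\e^{At}}{s-t}\,\dd s\,\dd t .
\]
By dominated convergence we may replace $1/(s-t)$ with $(s-t)/[(s-t)^2+\epsilon^2]$ and let $\epsilon\to0$. The two exponentials can then be separated, and Eq.~\eqref{cauchy} turns the integral into
\[
\int\e^{As}\left[\varrho_F(s)\re G(s+i\epsilon)+\varrho_G(s)\re F(s+i\epsilon)\right]\dd s .
\]
This tends to $(FG)^\vee(A)$, which proves the third rule in Eq.~\eqref{rules}.

We turn to $\tau(p)$, where we take $\arg D\in(-\pi,0)$. Its derivative $1/D$ has positive imaginary part on the convex set $\HH$, so $\tau$ is injective there. It is proper, because $\tau\sim p^2/2$, and $\im\tau<0$ on the boundary of the first quadrant. The image of the open quadrant therefore meets $\HH$ in a set that is open and closed in $\HH$. This set is not empty, as one sees on the diagonal of the quadrant, so it is all of $\HH$. This defines $q$, with $q^2\sim2\tau$.

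For real $t$, write $q(t)=x+i\eta$. Then $x\eta=-\arg D(q)\in(0,\pi)$. As $t\to+\infty$ we have $\eta\to0$ and $\e^t\sim\e^{x^2/2}/x$. In the identity
\[
0=\im\tau(x)+\int_0^\eta\re\frac1{D(x+is)}\,\dd s
\]
the first term is asymptotic to $-cx\,\e^{-x^2/2}$ and the integrand to $x$. Hence $\eta\sim c\,\e^{-x^2/2}$. For $F\in\cR$ it follows that $\e^t\im F(q(t))$ is polynomially bounded as $t\to+\infty$, so $F\circ q$ is admissible up to $1$.

Finally, substitute $p=q(t)$ in $\int_{-\infty}^T\e^{\lambda t}F(q(t))\,\dd t$. As $t\to-\infty$ the path approaches the imaginary axis, and the integrand is exponentially small there. At the other end, the segment from $x$ to $x+i\eta$ contributes $O(\eta\,x^{1-\lambda}\e^{\lambda x^2/2}\sup|F|)$, the supremum being over the segment. This tends to zero if $\lambda<1$, and also if $\lambda=1$ and $F$ vanishes at infinity. Equations~\eqref{tilde} and \eqref{cutoff} follow.

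\section{Construction of $\Psi$ and calculation of $\sigma\Psi$}\label{app:Psi}

Let $R$ be entire and $O(|p|^{-a})$ on $\HH$, with $a\ge0$. The equation $f'+pf=R$ has the entire solution
\begin{equation}\label{solve}
f(p)=\e^{-p^2/2}\int_{i\infty}^p\e^{t^2/2}R(t)\,\dd t=\int_0^\infty\e^{-s}\,\frac{R(t_s)}{t_s}\,\dd s,\qquad t_s^2=p^2-2s,\quad\im t_s>0,
\end{equation}
the second form holding for $\im p>0$. Since $|t_s|^2\ge\big|2s-|p|^2\big|$, we have $f=O(|p|^{-a-1})$, and hence $f'=O(|p|^{-a})$, on $\HH$.

At order $n$, Eq.~\eqref{ode2} reads
\begin{equation}\label{order}
\Psi_n'+p\Psi_n=R_n\coloneqq Y_n-\left[\frac{y'^2}{1-y'^2}\Psi'\right]_n ,
\end{equation}
and $R_n$ involves $\Psi_m$ for $m<n$ only. For $n=1$ we take $\Psi_1=DY_1+f$, where $f$ is given by Eq.~\eqref{solve} with $R=D^2$. For $n\ge3$ we have inductively $R_n=O(p^{-4})$, and we use Eq.~\eqref{solve} directly. Thus, on $\HH$,
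\begin{equation}\label{Psisize}
\Psi=-z\,\frac{\ln p+\gamma}p+O\left(\frac{\ln|p|}{|p|^3}\right),\qquad\Psi'=O\left(\frac{\ln|p|}{|p|^2}\right).
\end{equation}
As $\im Y(+\infty)=0$, we have $\sigma Y=\e^{x^2/2}\int_x^\infty\e^{-t^2/2}\sigma y\,\dd t$. Also $(\sigma\Psi_n)'=\sigma R_n$. By induction, $\sigma Y$, $\sigma\Psi$ and $\sigma(\Psi')$ are polynomially bounded as $x\to+\infty$. So the rules \eqref{rules} apply, and $\Psi^\vee$ solves the same equation as $\psi$.

For $n\ge3$ we have $\Psi_n^\vee(0^+)=0$. For $n=1$, deforming $[-T,T]$ to a semicircle and using Eq.~\eqref{Psisize} gives $\int_{-T}^{\infty}\varrho_{\Psi_1}\dd x=-\ln T-\gamma+o(1)$. By Eq.~\eqref{abel}, $\Psi_1^\vee=\ln A+o(1)$ as $A\to0$. Equation~\eqref{initial} holds, and therefore $\Psi^\vee=\psi$.

We now prove Eq.~\eqref{sigmaPsi}. For $F\in\cR$, both $F$ and $\sigma F$ have expansions in integer powers of $x$ that can be differentiated. By Eq.~\eqref{sigmarules}, $\sigma(\delta F)=\re F'+\re D\,[(\sigma F)'-x\,\sigma F]$. By induction,
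\begin{equation}\label{sigmadelta}
\sigma(\delta^jp)=(-1)^{j-1}+O(x^{-2}),\qquad j\ge1 .
\end{equation}
Inserted in Eq.~\eqref{J}, this gives $\sigma J_n=N/x+O(x^{-3})$. It also gives $\sigma\alpha=1-\e^{-z}+O(x^{-2})$, and hence $\sigma(\alpha')=-x(1-\e^{-z})+O(x^{-1})$. The same holds for $\beta$ with $z\to-z$. Since $DG=\frac12(1/\alpha'+1/\beta')$, we obtain
\begin{equation}\label{DG}
DG=1+O(x^{-2}),\qquad\sigma(DG)=x(1-\cosh z)+O(x^{-1}),
\end{equation}
and the coefficient of $z^0$ in $DG$ is exactly $1$.

To control the shift from $p$ to $P$, say that $F$ has \textit{degree} $a$ if, for every $j\ge0$, both $F^{(j)}(x)$ and $\sigma(F^{(j)})(x)/x$ are $O(x^{a+j})$ up to powers of $\ln x$. Degrees add in products, and a derivative raises the degree by one. The functions $p$ and $D$ have degrees $1$ and $-1$. Hence $P-p$ and $y$ have degree $-1$, the function $Y$ has degree $0$ with $\sigma Y=o(1)$, and $Y(P)-Y$ has degree $-2$. Consequently
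\begin{equation}\label{DY}
\sigma[D\,Y(P)]=-z(\ln x+\gamma)+o(1).
\end{equation}

Assume inductively that $\Psi_m$ has degree $-1$ for $m<n$. Up to order $n$, the difference $\Psi(P)-\Psi$ is a sum of terms $g\,\Psi_m^{(j)}$, with $m<n$ and $j\ge1$, where $g$ is a multiple of a product of $j$ coefficients of $P-p$. By Eq.~\eqref{sigmadelta}, $g=O(x^{-3j})$ and $\sigma g=O(x^{3-3j})$. Each such term is thus $o(1/x)$, and its image under $\sigma$ is $o(1)$. For $j=1$ this uses the bound on $\Psi'$ in Eq.~\eqref{Psisize}. With Eqs.~\eqref{Psisize} and \eqref{DG} we find, up to order $n$,
\[
\sigma[DG\,\Psi(P)]=\sigma\Psi-z(1-\cosh z)(\ln x+\gamma)+o(1).
\]
Subtracting Eq.~\eqref{DY} and using Eq.~\eqref{first}, we get $\sigma\Psi=\langle J\rangle_x-z\cosh z\,(\ln x+\gamma)+o(1)$ up to order $n$. This is Eq.~\eqref{sigmaPsi}. In particular $\sigma\Psi_n=O(\ln x)$. Since $R_n$ has degree $0$, repeated differentiation of Eq.~\eqref{order} shows that $\Psi_n$ has degree $-1$, which completes the induction.

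\section{Asymptotic behavior of the function $\kappa$}\label{app:kappa}

We start from $\kappa(\lambda)=-\pi^{-1}\im\int_{i\infty}^{\infty}\e^{\lambda p^2/2}D^\lambda\,\dd p$. For small $\lambda$ we follow the imaginary axis down to $i\lambda^{-1/2}$, then a quarter circle, then the real axis. The last piece contributes less than any power of $\lambda$. On the first two pieces we write
\[
D^\lambda=\sum_{k<M}d_k(\lambda)p^{-\lambda-2k}+O(|p|^{-2M}),
\]
and the remainder contributes $O(\lambda^{M-1/2})$. Hankel's formula, in the variable $\lambda p^2/2$, gives
\[
-\frac1\pi\im\int_{i\infty}^{\lambda^{-1/2}}\e^{\lambda p^2/2}p^{-s}\,\dd p=\frac{(\lambda/2)^{(s-1)/2}}{2\,\Gamma\left(\frac{s+1}2\right)} .
\]
Taking $s=\lambda+2k$ proves the first expansion in Eq.~\eqref{ends}.

For $\kappa(1-\lambda)$ we follow the two axes. On the real axis, for $x\ge1$,
\begin{align}
-\im\Phi^{1-\lambda}&=c(1-\lambda)(\re\Phi)^{-\lambda}+O\big((\re\Phi)^{-2}\big),\nonumber\\
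(\re\Phi)^{-\lambda}&=\e^{-\lambda x^2/2}x^\lambda\Big[\sum_{k\le M}d_k(-\lambda)x^{-2k}+O(x^{-2M-2})\Big].\label{realaxis}
\end{align}
The derivatives in $\lambda$ of the first remainder have Gaussian decay, and those of the second are again $O(x^{-2M-2})$. So the two remainders, and the rest of the path, contribute a function of class $C^M$ up to $\lambda=0$. The other terms are incomplete Gamma functions:
\begin{equation}\label{incomplete}
\int_1^\infty\e^{-\lambda x^2/2}x^{\lambda-2k}\dd x=\frac12\left(\frac\lambda2\right)^{k-\frac{1+\lambda}2}\Gamma\left(\frac{1+\lambda}2-k\right)-\sum_{l\ge0}\frac{(-\lambda/2)^l}{l!\,(2l-2k+1+\lambda)} .
\end{equation}
The first term on the right, summed over $k$, produces the part of Eq.~\eqref{ends} that contains $U(-\lambda)$. Everything else is of class $C^M$, and we call $h_j$ its Taylor coefficients.

The last term of Eq.~\eqref{incomplete} is what one obtains by expanding the integrand in $\lambda$, integrating up to $X$, and dropping the odd powers of $X$, possibly multiplied by powers of $\ln X$. Hence $h_j$ is the constant term, as $X\to\infty$, of
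\[
-\frac1{\pi\,j!}\im\int_{i\infty}^X\Phi\,(-\tau)^j\,\dd p .
\]
The primitive of $\Phi$ that vanishes at $i\infty$ is $\Phi_1=p\Phi-\e^{p^2/2}$. Since $\im\Phi_1(X)=-cX$, we have $h_0=0$. For $j=1$ we integrate by parts:
\[
\int_{i\infty}^X\Phi\,\tau\,\dd p=\Phi_1(X)\tau(X)-\e^{X^2/2}+\int_{i\infty}^X\frac{\e^{p^2/2}}D\,\dd p .
\]
The expansion of $\im(\Phi_1\tau)$ contains only $X\ln X$ and odd powers of $X$. In the last integral the imaginary axis gives a real contribution, and on the real axis $\e^{x^2/2}\im(1/D)=c/|D|^2$. Since $|D|^{-2}=x^2-2+O(x^{-2})$, we find $h_1=4c\chi/\pi=4\chi/\sqrt{2\pi}$.

\section{Evaluation of the integrals in Eq.~(\ref{sumrules})}\label{app:sum}

Put $\mu=1-\epsilon$, $\lambda'=\lambda+\epsilon$ and $W_\epsilon(\lambda)\coloneqq\sqrt{2\pi}\,\kappa(\lambda)\kappa(1-\lambda')$. Let $\ell(\lambda)\coloneqq\frac\lambda2(\ln2\lambda+\gamma)$. By Appendix~\ref{app:kappa},
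\[
\sqrt{2\pi\lambda}\,\kappa(\lambda)=1+\ell(\lambda)+O(\lambda^2\ln^2\lambda),\qquad\frac{\kappa(1-\lambda)}{1-\lambda}=\frac{1-\ell(\lambda)}{2\sqrt\lambda}+g(\lambda),
\]
where $g$ is Lipschitz on $[0,3/4]$ and $g(0)=0$. Therefore, uniformly for $0<\lambda\le1/2$ and small $\epsilon$,
\begin{equation}\label{Weps}
\frac{W_\epsilon(\lambda)}{\mu-\lambda}=\frac{1+\ell(\lambda)-\ell(\lambda')}{2\sqrt{\lambda\lambda'}}+\frac{g(\epsilon)+O(\lambda\ln\lambda)}{\sqrt\lambda}.
\end{equation}
In particular $W_\epsilon=1/(2\sqrt{\lambda\lambda'})+O(\lambda^{-1/2})$. By Eq.~\eqref{Jtilde} and dominated convergence,
\[
\sqrt{2\pi}\,\widetilde J_1(\mu)=2\int_0^{\mu/2}W_\epsilon\,\dd\lambda=\ln\frac2\epsilon+2\int_0^{1/2}\left(W-\frac1{2\lambda}\right)\dd\lambda+o(1).
\]
Comparison with Eq.~\eqref{Jabel} for $N=2$ proves the first identity.

For the second identity we compute $\widetilde{pD}(\mu)=(qq')^\vee(\mu)$ in two ways. By Eq.~\eqref{tilde}, $\sqrt{2\pi}\,\widetilde{pD}(\mu)=-c^{-1}\im\int_{i\infty}^\infty p\,\Phi^\mu\dd p$. The imaginary axis contributes $1/2+o(1)$. On the real axis we use Eq.~\eqref{realaxis} with $M=0$, whose remainders vanish at $\lambda=0$. This gives
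\begin{equation}\label{way1}
\sqrt{2\pi}\,\widetilde{pD}(\mu)=\frac12+\mu\int_0^\infty x^{1+\epsilon}\e^{-\epsilon x^2/2}\dd x+o(1)=\frac1\epsilon-\frac12\left(\ln\frac\epsilon2+\gamma\right)-\frac12+o(1).
\end{equation}

The second way uses the convolution rule. The function $q$ is not decaying, but $q=\tau F_1+F_2$, where $F_1=q(\tau)D(\tau)$ and $F_2=q(\tau)D'(\tau)$ are. By Eq.~\eqref{rules}, $(qq')^\vee=(\Theta*\kappa)'$, where $\Theta\coloneqq F_1^\vee+\int_0^\lambda F_2^\vee$ satisfies $\Theta'=q^\vee=-\kappa/\lambda$. Thus $\Theta=\sqrt{2/(\pi\lambda)}+a+o(1)$ as $\lambda\to0$, for some constant $a$, and
\[
(\Theta*\kappa)'(\mu)=\lim_{\eta\to0}\left[\Theta(\eta)\kappa(\mu-\eta)-\int_\eta^\mu\frac{\kappa(\lambda)\kappa(\mu-\lambda)}\lambda\,\dd\lambda\right].
\]
Let $\fp$ denote an integral cut at $\eta\to0$, with the multiple of $\eta^{-1/2}$ discarded. Folding the interval, we have
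\begin{equation}\label{way2}
\sqrt{2\pi}\,\widetilde{pD}(\mu)=\sqrt{2\pi}\,a\,\kappa(\mu)-\mu\,\fp\int_0^{\mu/2}\frac{W_\epsilon(\lambda)}{\lambda(\mu-\lambda)}\,\dd\lambda .
\end{equation}
By dominated convergence, the second term of Eq.~\eqref{Weps} contributes $2\int_0^{1/2}\omega\,\dd\lambda+o(1)$ to this integral. In the first term we set $\lambda=\epsilon s$, so that
\[
\ell(\lambda)-\ell(\lambda')=-\ell(\epsilon)+\frac\epsilon2\left[s\ln s-(1+s)\ln(1+s)\right].
\]
We need two elementary integrals, the second computed with $t^2=s/(1+s)$:
\begin{gather*}
\fp\int_0^{\mu/2}\frac{\dd\lambda}{2\lambda^{3/2}\sqrt{\lambda'}}=-\frac1\epsilon\sqrt{1+\frac{2\epsilon}\mu}=-\frac1\epsilon-1+o(1),\\
\int_0^\infty\frac{s\ln s-(1+s)\ln(1+s)}{4s^{3/2}\sqrt{1+s}}\,\dd s=\int_0^1\left[\frac{\ln t}{1-t^2}+\frac{\ln(1-t^2)}{2t^2}\right]\dd t=-\frac{\pi^2}8-\ln2 .
\end{gather*}
Equation~\eqref{way2} becomes
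\[
\sqrt{2\pi}\,\widetilde{pD}(\mu)=\sqrt{2\pi}\,a\,\kappa(\mu)+\frac1\epsilon-\frac12\left(\ln\frac\epsilon2+\gamma\right)+\frac{\pi^2}8-2\int_0^{1/2}\omega\,\dd\lambda+o(1).
\]
Since $\kappa(\mu)\to\infty$, comparison with Eq.~\eqref{way1} gives $a=0$, and then $2\int_0^{1/2}\omega\,\dd\lambda=\frac12+\frac{\pi^2}8$.

\section{Positivity of $\chi$}\label{app:chi}

The function $F=p-1/D$ is decaying, and $\varrho_F=\e^{-x^2/2}/(\sqrt{2\pi}\,|D|^2)$ is even (it is the weight of the associated Hermite polynomials \cite{AW}). By Eq.~\eqref{cauchy}, $F\sim\sum_kf_kp^{-2k-1}$, where $f_k\coloneqq\int x^{2k}\varrho_F\,\dd x>0$. Put $m_k\coloneqq(2k-1)!!$. The identity $DF=pD-1$ gives
\begin{equation}\label{moments}
m_{k+1}=\sum_{j=0}^kf_j\,m_{k-j},
\end{equation}
so that $f_0,f_1,f_2,f_3=1,2,10,74$ and $f_j\le m_{j+1}$. The integral in Eq.~\eqref{chi} converges absolutely, so we may insert $1=\e^{-x^2/2}\sum_kx^{2k}/(2^kk!)$ in it. We obtain
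\begin{equation}\label{chiseries}
\frac{8\chi}{\sqrt{2\pi}}=-\sum_{k\ge0}\frac{g_k}{2^kk!},\qquad g_k\coloneqq m_{k+1}-2m_k-f_k .
\end{equation}
The terms with $k\le3$ contribute $2+\frac12+\frac18-\frac1{48}=\frac{125}{48}$ to the right-hand side. For $k\ge4$, using Eq.~\eqref{moments} twice,
\[
g_k=\sum_{j=1}^{k-2}f_j\,(m_{k-j}-m_{k-j-1})-m_{k-1}.
\]
The terms $j=1$ and $j=k-2$ are at most $2m_{k-1}$ each. The other $k-4$ terms are at most $m_{j+1}m_{k-j}\le15\,m_{k-2}$ each, because the sequence $m_k$ is log-convex. Hence
\[
g_k\le3m_{k-1}+15(k-4)m_{k-2}=\tfrac{21}2m_{k-1}-\tfrac{75}2m_{k-2}.
\]
The binomial series of $(1-t)^{1/2}$ and $(1-t)^{3/2}$ at $t=1$ give
\[
\sum_{k\ge4}\frac{m_{k-1}}{2^kk!}=\frac{15}{48},\qquad\sum_{k\ge4}\frac{m_{k-2}}{2^kk!}=\frac1{48}.
\]
Therefore $\sum_{k\ge4}g_k/(2^kk!)\le\frac{120}{48}$, and the right-hand side of Eq.~\eqref{chiseries} is at least $\frac5{48}>0$.

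\end{document}
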